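# Sharp stability of global minimizers in the $\ell_0+\ell_2$ gradient model for image smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global minimizers of the smoothing model $\frac12\|u-u_0\|_2^2+\lambda\|\nabla u\|_0+\frac\beta2\|\nabla u\|_2^2$ depend discontinuously on the input $u_0$. We determine how far they can jump. For $\beta\geqslant2$, on a periodic $N\times N$ image with $N\geqslant\max(4,\sqrt\beta)$ a power of two, the largest jump in the normalized $\ell_p$-norm is
$$\sqrt\lambda\,\beta^{-1/6}\min(p,\log\beta)^{2/3}$$
up to absolute constants, for all $1\leqslant p\leqslant\infty$. The upper bounds hold for every image size. They show that, up to an additive error of this order, smoothing preserves order and is nonexpansive for $2\leqslant p\leqslant\log\beta$ and $p=\infty$. For one-dimensional signals, the root-mean-square jump is at most $2\sqrt{\lambda/\beta}$. We also bound the jumps of the fitted data in reconstruction from linear measurements.

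Keywords: L0 regularization, image smoothing, stability of global minimizers, comparison principle

## 1. Introduction

Edge-preserving smoothing and reconstruction are commonly posed as regularized least squares problems. With the total variation [1], the smoothing map is single-valued, nonexpansive and order preserving. The $\ell_0$-norm of the gradient [2] retains contrast better, but loses all three properties. To reduce the artifacts that they attribute to its discontinuity, Song *et al* [3] added a squared $\ell_2$-norm. With the gradient as the transform, their model is
$$\min_u\ \frac12\|Au-u_0\|_2^2+\lambda\|\nabla u\|_0+\frac\beta2\|\nabla u\|_2^2,\tag{1}$$
where $\lambda,\beta>0$, and $A=I$ in image smoothing. We ask how much of the discontinuity this term removes: *how far can a global minimizer of (1) jump under an arbitrarily small change of the input?*

The analysis of (1) in [3], and more recently by Ren and Xiao [4], concerns the convergence of algorithms to KKT points. For global minimizers of related non-convex models, the closest results are qualitative. Durand and Nikolova [5] studied stability outside an exceptional set of data. The structure and generic uniqueness of $\ell_0$ minimizers are treated in [6, 7], and an explicit example of non-uniqueness for a concave jump penalty appears in [8]. Our question concerns the size of the jump at the exceptional data. We know of no earlier bound on it that tends to zero as $\beta\to\infty$ uniformly in the data and the image size.

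There is a reason to expect such a bound. The regularizer in (1) is a discrete, anisotropic form of the Kohn–Strang functional [9], and scalar lattice energies of this kind have convex continuum limits [10]. This gives no rate, and the two elementary estimates are far apart. Comparison with the minimizer for $\lambda=0$ bounds the root-mean-square jump by $4\sqrt\lambda$, whereas a checkerboard input produces a jump of order $\sqrt{\lambda/\beta}$. Neither is the true order. Our contributions are the following.

- We prove that, for $2\leqslant p\leqslant\beta$, smoothing on any graph of bounded degree is nonexpansive in the normalized $\ell_p$-norm up to $O(\sqrt\lambda\,\beta^{-1/6}p^{2/3})$. On pixel grids with $\beta\geqslant 2$, it obeys a comparison principle up to $O(\sqrt\lambda\,\beta^{-1/6}(\log\beta)^{2/3})$.
- On periodic grids of dyadic side $N\geqslant\max(4,\sqrt\beta)$, we construct inputs with two global minimizers. They show that $\beta^{-1/6}$, the factor $p^{2/3}$ for $p\leqslant\log\beta$, and the logarithmic factor are all sharp.
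- For a measurement matrix $A$ with $\|A\|^2\leqslant\beta$, we obtain the rate $\beta^{-1/6}$ for the fitted data $Au$. On forests this improves to $\beta^{-1/2}$, so the slow rate requires cycles in the graph.

Several ideas come from elsewhere. Exchanging parts of two minimizers along level sets is the standard comparison argument for submodular energies [11, 12]. The energy (1) is not submodular, and we estimate the defect. The pointwise bound uses a level-set iteration in the manner of Stampacchia [13]. The cube-root balance between interfaces and a quadratic term is familiar from Müller [14], and our examples are guided by the competition between elastic and surface energy in Kohn and Müller [15]. That non-convex lattice energies can generate interfacial energy is also known [16].

Section 2 states the main theorem and develops the exchange argument. Section 3 proves the upper bounds, section 4 constructs the extremal images, and section 5 concludes.

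## 2. Proposed approach

An image is a real function on the $n$ vertices of a finite graph with maximum degree $\Delta\geqslant1$. Each edge $e=(x,y)$ is given one orientation, $\nabla_eu=u_x-u_y$, and $\|\nabla u\|_0$ counts the edges with $\nabla_eu\ne0$. Pixel grids have nearest-neighbour edges. We write $|u|_p=n^{-1/p}\|u\|_p$, and $c,C$ denote positive absolute constants.

**Definition 2.1.** Let $\mathcal P(u_0)$ be the set of global minimizers of (1) with $A=I$. The *jump size* is
$$J_p=\sup\{|u-v|_p:\ u_0\in\mathbb R^n,\ u,v\in\mathcal P(u_0)\}.$$

The set $\mathcal P(u_0)$ is nonempty by coercivity and lower semicontinuity. Two minimizers $u,v$ force a discontinuity, however ties are broken. Indeed, choose $\xi$ of dual norm one with $\langle u-v,\xi\rangle=|u-v|_p$, and let $u^\pm\in\mathcal P(u_0\pm t\xi)$ with $t>0$. Comparing objective values gives $\langle u^+-u,\xi\rangle\geqslant0$ and $\langle v-u^-,\xi\rangle\geqslant0$. Hence $|u^+-u^-|_p\geqslant|u-v|_p$ for every $t>0$.

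**Theorem 2.2.** *Let $\lambda>0$, $\beta\geqslant2$ and $1\leqslant p\leqslant\infty$. On the periodic $N\times N$ grid, where $N\geqslant\max(4,\sqrt\beta)$ is a power of two,*
$$c\sqrt\lambda\,\beta^{-1/6}\min(p,\log\beta)^{2/3}\leqslant J_p\leqslant C\sqrt\lambda\,\beta^{-1/6}\min(p,\log\beta)^{2/3}.\tag{2}$$
*The upper bound holds on every rectangular grid, with free or periodic boundary.*

### 2.1. Rescaling

Let $\delta=\sqrt{2\lambda/\beta}$ and $\varepsilon=1/\beta$. Dividing images and data by $\delta$, and the objective by $\lambda$, turns (1) into
$$\min_u\ \varepsilon\|Au-u_0\|_2^2+R(u),\qquad R(u)=\|\nabla u\|_0+\|\nabla u\|_2^2.\tag{3}$$
Theorems are stated in the units of (1), and proved in those of (3) unless we say otherwise. Thus a distance $\beta^{1/3}$ in (3) corresponds to $\sqrt{2\lambda}\,\beta^{-1/6}$ in (1).

### 2.2. Exchange between two minimizers

Let $u,v$ be global minimizers of (3) for the data $u_0,v_0$, and put $w=u-v$ and $g=u_0-v_0$. For an image $z$, define
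$$X(z)=R(u-z)+R(v+z)-R(u)-R(v)=\sum_eX_e(z),$$
where $X_e$ collects the terms of the edge $e$. Comparing $u$ with $u-z$ and $v$ with $v+z$, and adding, we obtain
$$2\varepsilon\langle Az,\,Aw-Az-g\rangle\leqslant X(z).\tag{4}$$

Write $d=\nabla_ew$ and $t=\nabla_ez$. The quadratic terms contribute $-2t(d-t)$ to $X_e$. If $d\neq0$, at least one of $\nabla_eu,\nabla_ev$ is already nonzero. If $t=d$, these two differences are interchanged. Therefore
$$X_e\leqslant2-2t(d-t),\qquad X_e\leqslant1-2t(d-t)\ \text{ if }d\neq0,\qquad X_e=0\ \text{ if }t\in\{0,d\}.\tag{5}$$

**Lemma 2.3.** *Let $T:\mathbb R\to\mathbb R$ be continuous and piecewise affine with slopes in $\{0,1\}$. Let $K$ be the set where the slope changes, and assume that its points are at least $1$ apart. Then, for $z=T(w)$ and $e=(x,y)$,*
$$X_e(z)\leqslant\mathbf 1[\operatorname{dist}(w_x,K)<1]+\mathbf 1[\operatorname{dist}(w_y,K)<1].$$

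**Proof.** We may assume $d\geqslant0$. Then $0\leqslant t\leqslant d$, so $X_e\leqslant1$ by (5). Suppose that both distances are at least $1$. If $[w_y,w_x]$ misses $K$, then $t\in\{0,d\}$ and $X_e=0$. Otherwise, $K$ cuts this interval into at least two pieces, each of length at least $1$, with alternating slopes. Hence $t\geqslant1$ and $d-t\geqslant1$, and $X_e<0$. □

The squared $\ell_2$-norm thus pays for every edge that crosses a level by a wide margin. Only the pixels close to that level incur a cost.

## 3. Stability analysis

We apply lemma 2.3 to a band of levels, to a localized superlevel set, and to a periodic family of bands.

**Theorem 3.1.** *Let $2\leqslant p\leqslant\beta$. On any graph, all $u\in\mathcal P(u_0)$ and $v\in\mathcal P(v_0)$ satisfy*
$$|u-v|_p\leqslant|u_0-v_0|_p+6\Delta^{1/3}p^{2/3}\sqrt\lambda\,\beta^{-1/6}.$$

**Proof.** Put $\ell=(\beta\Delta/p)^{1/3}\geqslant1$, and let $T_k(t)=\min((t-k-1)_+,\ell)$ for $k>0$. Apply (4) and lemma 2.3 to $z=T_k(w)$ and to $z=-T_k(-w)$, and add:
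$$\sum_xT_k(|w_x|)\,(|w_x|-\ell-|g_x|)\leqslant\frac{\beta\Delta}2\,\#\{x:\operatorname{dist}(|w_x|,\{k+1,k+1+\ell\})<1\}.$$
Multiply by $(p-1)k^{p-2}$ and integrate over $k>0$. On the right, $x$ is counted for a set of $k$ of measure at most $4$, contained in $(0,|w_x|)$. On the left,
$$\int_0^\infty T_k(|w_x|)(p-1)k^{p-2}\,\mathrm dk=\ell\varphi_x^{p-1},\qquad\text{where }(|w_x|-2\ell)_+\leqslant\varphi_x\leqslant|w_x|.$$
Since $\beta\Delta=p\ell^3$, Hölder's inequality gives
$$|\varphi|_p^p\leqslant|\varphi|_p^{p-1}(\ell+|g|_p)+2p^2\ell^2|w|_p^{p-2}.\tag{6}$$

Suppose that $|w|_p\geqslant2p\ell$. Then $|\varphi|_p\geqslant|w|_p-2\ell\geqslant(1-1/p)|w|_p$, so $|w|_p^{p-1}\leqslant\mathrm e\,|\varphi|_p^{p-1}$. By (6), $|\varphi|_p\leqslant\ell+|g|_p+\mathrm ep\ell$, and thus
$$|w|_p\leqslant|g|_p+(\tfrac32+\mathrm e)p\ell.$$
This also holds if $|w|_p<2p\ell$. Multiply by $\delta$ and use $\sqrt2(\frac32+\mathrm e)<6$. □

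**Theorem 3.2.** *Let $\beta\geqslant2$. On any rectangular grid with free or periodic boundary, all $u\in\mathcal P(u_0)$ and $v\in\mathcal P(v_0)$ satisfy*
$$\max(u-v)\leqslant\max(u_0-v_0)+C\sqrt\lambda\,\beta^{-1/6}(\log\beta)^{2/3}.$$

**Proof.** After adding a constant to $v_0$ and $v$, we have $\max g=0$. Let $M=w_{x_0}=\max w$. We may assume $M\geqslant2$. Let $\rho(x)$ be the graph distance from $x_0$, and set
$$\theta=1-M^{-3},\qquad\omega_x=\theta^{\rho(x)},\qquad\mu(a)=\sum_x\omega_x\mathbf 1[w_x>a].$$
For $a<M$,
$$1\leqslant\mu(a)\leqslant\Big(\frac{1+\theta}{1-\theta}\Big)^2\leqslant4M^6.\tag{7}$$

Let $B=\{x:\rho(x)\leqslant r\}$, where $r$ is a random integer with $\mathbb P(r\geqslant j)=\theta^j$ for $j\geqslant0$. For $0<k<M$, take $z=(w-k)_+\mathbf 1_B$ in (4). Lemma 2.3 applies to the edges inside $B$, and the edges outside $B$ contribute zero.

An edge joining $x\in B$ to $y\notin B$ contributes only if $w_x>k$. By (5), it then contributes at most $2+2(w_x-k)(w_y-k)\leqslant2+2M^2$. Such an edge requires $\rho(x)=r$, which has probability $M^{-3}\omega_x$. Taking expectations,
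$$2\varepsilon k\sum_x\omega_x(w_x-k)_+\leqslant4\sum_x\omega_x\mathbf 1[|w_x-k|<1]+4M^{-3}(2+2M^2)\mu(k).$$
For $M/2\leqslant a<M-1$, integration over $a+1<k<M$ yields
$$\frac{\varepsilon M}2\sum_x\omega_x(w_x-a-1)_+^2\leqslant13\mu(a),$$
and this is trivial for $a\geqslant M-1$. With $\ell=1+\sqrt{52\beta/M}$, we get $\mu(a+\ell)\leqslant\mu(a)/2$ for all $a\geqslant M/2$. Iterating and using (7),
$$M\leqslant C\big(1+\sqrt{\beta/M}\big)\log M.$$
If $M\geqslant\beta$, this forces $M\leqslant C$. Otherwise, $M^{3/2}\leqslant C\sqrt\beta\log\beta$. In both cases, $M\leqslant C\beta^{1/3}(\log\beta)^{2/3}$. □

As $|\cdot|_p$ increases with $p$, the upper bound in (2) follows: use theorem 3.1 with exponent $\max(p,2)$ if $p\leqslant\log\beta$, and theorem 3.2 otherwise.

In reconstruction, $A$ may have a large kernel, so we estimate the fitted data.

**Theorem 3.3.** *Let $u,v$ be global minimizers of (1) for the data $u_0,v_0$, and let $\|A\|$ be the spectral norm.*

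(*a*) *On any graph, if $0<\|A\|^2\leqslant\beta$, then*
$$\|A(u-v)\|_2\leqslant2\|u_0-v_0\|_2+\sqrt{2n\lambda}\,(3\Delta\|A\|)^{1/3}\beta^{-1/6}.$$

(*b*) *On a forest, for every $\beta>0$,*
$$\|A(u-v)\|_2\leqslant2\|u_0-v_0\|_2+2\|A\|\sqrt{n\lambda/\beta}.$$
*In particular, $J_2\leqslant2\sqrt{\lambda/\beta}$ on a path.*

**Proof.** Let $z=w/2+\xi$, where $\xi$ is random with mean zero. By (4),
$$\|Aw\|_2^2\leqslant2\langle Aw,g\rangle+4\|A\|^2\,\mathbb E\|\xi\|_2^2+2\beta\,\mathbb EX(z).$$
If the last two terms add up to at most $S^2$, with $S\geqslant0$, then $\|Aw\|_2\leqslant2\|g\|_2+S$.

(a) Let $\ell=(24\beta\Delta/\|A\|^2)^{1/3}\geqslant2$, and let $\Lambda$ be the triangle wave with mean zero, period $2\ell$ and slopes $\pm\frac12$. Take $\xi_x=\Lambda(w_x+\sigma)$, with $\sigma$ uniform on $[0,2\ell]$. Then $\mathbb E\xi_x^2=\ell^2/48$, and lemma 2.3 gives $\mathbb EX\leqslant2\Delta n/\ell$. Hence we may take $S=\sqrt n\,(3\beta\Delta\|A\|)^{1/3}$.

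(b) Root each tree, set $\xi=0$ at the root, and proceed outwards. If $|\nabla_ew|\geqslant\sqrt2$, set $\nabla_e\xi=0$. Otherwise, set $\nabla_e\xi=\pm\nabla_ew/2$, choosing the sign that keeps $|\xi|\leqslant1/\sqrt2$. Finally, multiply $\xi$ by a uniform random sign. By (5), $X_e\leqslant0$ on every edge, so we may take $S=\sqrt{2n}\,\|A\|$. □

**Remark 1.** Two comments on the scope of these results.

- No such bounds hold for all local minimizers. For $A=I$ on a connected graph, the constant image equal to the mean of $u_0$ and the solution for $\lambda=0$ are both local minimizers. Their distance is unbounded as $u_0$ varies.
- The experiments in [3] use $\beta\leqslant1$, while (2) describes the effect of increasing $\beta$. Large values arise under mesh refinement, where $\beta=\beta_1N^2$. For fixed $\lambda$ and $\beta_1\leqslant1$, along dyadic $N$, the jumps have order $N^{-1/3}$ in root mean square and $N^{-1/3}(\log N)^{2/3}$ pointwise.

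## 4. Extremal images

This section proves the lower bound in (2). We first settle bounded $\beta$, in the units of (1). Take $u_0(i,j)=a(-1)^{i+j}$, and share the fidelity of each pixel equally among its four edges. Each edge term is minimized by opposite values $\pm t$, where it equals $\frac14(t-a)^2+2\beta t^2+\lambda\mathbf 1[t\ne0]$. Let $t_*=2\sqrt{\lambda/(1+8\beta)}$ and $a=(1+8\beta)t_*$. Then both $t=0$ and $t=t_*$ are optimal, so $0$ and $t_*(-1)^{i+j}$ are global minimizers. Hence $J_p\geqslant t_*$, which suffices when $\beta$ is below any fixed constant.

For large $\beta$, one minimizer will consist of constant stripes, and the other of the same stripes carrying staggered staircases. The staggering makes every interface between the two patterns cost energy. A logarithmic vertical profile then produces a high peak in their difference.

### 4.1. The two candidates

Let $\eta\in(0,1]$ be a small absolute constant, fixed at the end. The constants $C$ below do not depend on $\eta$. Define
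$$L=\big\lfloor\min(p,\tfrac1{20}\log_2\beta)\big\rfloor,\qquad h=\text{the largest power of two with }Lh^3\leqslant\eta\beta,\qquad m=2^{L+1}h.$$
We assume $\beta\geqslant\beta_0(\eta)$. Then $L\geqslant1$, $h$ is as large as we wish, $m\leqslant h^{5/4}$ and $4m\leqslant\sqrt\beta$. In particular, $4m$ divides $N$.

Split each of the integer intervals $[0,2h)$ and $[2^qh,2^{q+1}h)$, $1\leqslant q\leqslant L$, into $h$ intervals of equal length, called *groups*. These $(L+1)h$ groups partition $[0,m)$. Each group $\Gamma$ has even length, and
$$|\Gamma|\leqslant h,\qquad s+1\leqslant2h|\Gamma|\quad\text{for }s\in\Gamma.\tag{8}$$
Set $Y(m)=0$. For $0\leqslant s<m$, let $Y(s+1)-Y(s)$ be $-1$ if $s$ is odd or is the first element of a group, and $+1$ otherwise. Extend $Y$ to be even and $2m$-periodic, and let $Z(j)=\operatorname{dist}(j,2h\mathbb Z)$. With $\tau>0$ to be chosen, define in row $i$ and column $j$
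$$w(i,j)=\tau\Big(Y(\lceil i/2\rceil)+Z(j)+\tfrac12(-1)^{i+j}\Big),\qquad b(i,j)=2(-1)^{\lfloor i/2\rfloor}.\tag{9}$$
From now on, $w$ denotes this image. The input is $u_0=(I+\beta\nabla^\top\nabla)(b+w)$. The objective (3) at $b+z$, minus its value at $b+w$, is then
$$\mathcal E(z)=\varepsilon\|z-w\|_2^2+\|\nabla(z-w)\|_2^2+\|\nabla(b+z)\|_0-\|\nabla(b+w)\|_0.\tag{10}$$

*Stripe* $s$ consists of rows $2s$ and $2s+1$. Let $\bar w_s$ be the mean of $w$ on it. For $1\leqslant s<m$,
$$\alpha_s:=\bar w_{s-1}-\bar w_s=\begin{cases}\tau,&\text{if $s$ is the first or second element of a group},\\0,&\text{otherwise}.\end{cases}\tag{11}$$
Let $V$ be the sum of $(w-\bar w_s)^2$ over $2h$ consecutive columns of stripe $s$. After centring, the three summands of $w$ are orthogonal there. Hence $V$ is independent of $s$, and $V\leqslant2\tau^2h^3$.

Let $\zeta\in\mathbb R^m$ minimize
$$Q(x)=\sum_{s=1}^{m-1}(x_s-x_{s-1})^2+2\varepsilon\sum_{s=0}^{m-1}(x_s-\bar w_s)^2.$$
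Testing with the constant $\bar w_{m-1}$ and using (11), we find
$$Q(\zeta)\leqslant C\varepsilon\tau^2\sum_{q=0}^L2^qh\,(L+1-q)^2h^2\leqslant C\varepsilon\tau^2mh^2.$$
The number $\nu=\tau^{-2}\big(Q(\zeta)/m+\varepsilon V/(2h)\big)$ does not depend on $\tau$, and $0\leqslant\nu\leqslant C\eta/h$. We choose $\tau^2=3/(14+2\nu)$. Then $\frac15\leqslant\tau^2\leqslant\frac3{14}$, and
$$\kappa:=\frac32-7\tau^2=\frac{Q(\zeta)}m+\frac{\varepsilon V}{2h},\qquad0\leqslant h\kappa\leqslant C\eta,\qquad\varepsilon V\leqslant\eta.\tag{12}$$

Put $\pi_s=\zeta_s-\zeta_{s-1}$, with $\pi_0=\pi_m=0$. Optimality of $\zeta$ gives $\pi_{s+1}-\pi_s=2\varepsilon(\zeta_s-\bar w_s)$. By truncation, $\zeta$ takes values in $[\min\bar w,\max\bar w]$, an interval of length at most $2Lh$. Consequently,
$$|\pi_s|\leqslant4\eta s/h^2<1,\qquad\max\zeta-\min\zeta\leqslant2\sqrt h.\tag{13}$$
Extend $\zeta$ by $\zeta_{-1-s}=\zeta_s=\zeta_{s+2m}$, which are also symmetries of $\bar w$. Let $z^*$ be the image equal to $\zeta_s$ on stripe $s$. We will show that $b+w$ and $b+z^*$ are both global minimizers.

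### 4.2. Energy of a face

A *face* is a unit square of the grid. It is *inner* if it lies within a stripe, and *outer* otherwise. From (9):

- every face has exactly one horizontal edge with $\nabla w\neq0$;
- every inner face has exactly one vertical edge with $\nabla w\neq0$;
- on the edges just described, $|\nabla w|=2\tau$;
- the two vertical edges of an outer face, oriented alike, have $\nabla w=\tau$ and $\nabla w=-\tau$. On them $|\nabla b|=4$, and elsewhere $\nabla b=0$.

Fix an image $z$. A face is *flat* if $\nabla(b+z)$ and $\nabla b$ vanish on the same edges of that face. A subscript $f$ restricts a norm to the four edges of $f$. Define
$$d_f=\begin{cases}\|\nabla z\|_{2,f}^2,&\text{if $f$ is flat},\\\|\nabla(z-w)\|_{2,f}^2,&\text{otherwise}.\end{cases}$$
Let $\chi_f=1$ if $\nabla z$ vanishes on the horizontal edge of $f$ where $\nabla w\ne0$, and $\chi_f=0$ otherwise. With $\gamma=1-4\tau^2\in[0,\tau^2]$, set
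$$\Psi_f=\tfrac12\Big(\|\nabla(z-w)\|_{2,f}^2+\|\nabla(b+z)\|_{0,f}-\|\nabla(b+w)\|_{0,f}\Big)\pm\gamma\chi_f,$$
with the plus sign for inner faces and the minus sign for outer faces. Each horizontal edge lies in one face of each kind, so the added terms cancel:
$$\mathcal E(z)=\varepsilon\|z-w\|_2^2+\sum_f\Psi_f.\tag{14}$$

**Lemma 4.1.** *A flat inner face has $\Psi_f=d_f=0$. A flat outer face has $\Psi_f=d_f/2-\kappa$. Every other face has $\Psi_f\geqslant d_f/4$.*

**Proof.** The count $\|\nabla(b+w)\|_{0,f}$ is $2$ for inner faces and $3$ for outer faces.

On a flat inner face, $\nabla z=0$ and $\Psi_f=4\tau^2-1+\gamma=0$. On a flat outer face, the horizontal differences of $z$ vanish and its two vertical differences agree. Thus $\Psi_f=\frac12(6\tau^2+d_f-1)-\gamma=d_f/2-\kappa$.

On a non-flat inner face, $\nabla(b+z)$ has at least two nonzero entries, because differences around a cycle sum to zero. Hence $\Psi_f\geqslant d_f/2$.

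Consider a non-flat outer face. If both vertical differences of $b+z$ are nonzero, then so is a horizontal one, and $\Psi_f\geqslant d_f/2-\gamma\chi_f$. This suffices, since $\chi_f=1$ implies $d_f\geqslant4\tau^2\geqslant4\gamma$. If a vertical difference vanishes, then $d_f\geqslant(4-\tau)^2\geqslant12$ and $\Psi_f\geqslant d_f/2-\frac32-\gamma\geqslant d_f/4$. □

### 4.3. Global optimality

Tile the grid by *cells* of $m$ stripes and $2h$ columns, starting with stripes $0,\dots,m-1$ and columns $0,\dots,2h-1$. We work in this first cell. The others are its translates or reflections, up to the signs of $b$ and of the checkerboard term, which play no role below.

Assign each face to the column of its left side. The *slab* of stripe $s$ consists of the $2h$ inner and $4h$ outer faces in the columns of the cell that touch this stripe. By (14), $\mathcal E$ is the sum over all cells of
$$\mathcal E_{\rm cell}(z)=\varepsilon\sum_{x\in\text{cell}}(z_x-w_x)^2+\sum_{s=0}^{m-1}\Bigg(\sum_{f\text{ inner in slab }s}\Psi_f+\frac12\sum_{f\text{ outer in slab }s}\Psi_f\Bigg).$$
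For $z=z^*$, all faces are flat by (13), and the vertical differences of $z^*$ between cells vanish. Lemma 4.1 and (12) give
$$\mathcal E_{\rm cell}(z^*)=2hQ(\zeta)+\varepsilon mV-2hm\kappa=0.\tag{15}$$

We now bound $\mathcal E_{\rm cell}(z)$ for arbitrary $z$. For $0\leqslant r<h/2$, the *patch* $(s,r)$ consists of the faces of slab $s$ in columns $4r,\dots,4r+3$.

Call two faces *linked* if they share an edge with $\nabla w\ne0$. Every patch is connected under this relation. Indeed, adjacent outer faces in a row are linked, and each inner face is linked to an outer face. Moreover, two adjacent inner faces of the patch are linked to each other. As $Z$ is monotone on $[4r,4r+4]$, one of these two is linked upwards and the other downwards.

It follows that slabs, and unions of two vertically consecutive patches, are connected too. If a flat face $f$ and a non-flat face $f'$ are linked through $e$, then
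$$d_f+d_{f'}\geqslant(\nabla_ez)^2+(\nabla_ez-\nabla_ew)^2\geqslant\tau^2/2.$$
Therefore
$$\sum_{f\in\Pi}d_f\geqslant\tfrac1{10}\quad\text{if $\Pi$ is connected and contains both flat and non-flat faces}.\tag{16}$$

A stripe is *flat* if all faces of its slab are flat. In that case, $z$ is constant on the stripe within the cell, and we set $D_{s,r}=0$. Otherwise, let $D_{s,r}$ be the sum of $d_f$ over patch $(s,r)$. Put $D_s=\sum_rD_{s,r}$ and $D=\sum_sD_s$.

A non-flat stripe is *costly* if $D_s\geqslant\frac1{10}$, and *sloped* otherwise. There are at most $10D$ costly stripes. By (16), the slab of a sloped stripe has no flat face. An index $1\leqslant s<m$ is *good* if stripes $s-1$ and $s$ are both flat, and *bad* otherwise.

Finally, let $\hat z_{s,r}$ be the mean of $z$ on stripe $s$ in columns $4r,\dots,4r+3$, and let $\bar z_s$ be the average of $\hat z_{s,r}$ over $r$. Let $\theta_s$ be the fraction of indices $r$ for which patch $(s,r)$ has no flat face.

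**Lemma 4.2.** *For every bad index $s$,*
$$|\bar z_s-\bar z_{s-1}|\leqslant\frac2h\sum_r|\hat z_{s,r}-\hat z_{s-1,r}|\leqslant\theta_s\alpha_s+C\sqrt{(D_{s-1}+D_s)/h}.$$

**Proof.** Fix $r$. Let $\Pi$ be the union of those patches among $(s-1,r)$ and $(s,r)$ whose stripes are not flat, and let $d=\sum_{f\in\Pi}d_f\leqslant D_{s-1,r}+D_{s,r}$. The set $\Pi$ touches both stripes, and $z$ is constant on a flat stripe. Hence $|\hat z_{s,r}-\hat z_{s-1,r}|$ is at most the oscillation of $z$ on $\Pi$.

If all faces of $\Pi$ are flat, this oscillation is at most $C\sqrt d$. The same holds if $\Pi$ contains both kinds of faces, by (16) and the bound $\|\nabla z\|_{2,f}^2\leqslant2d_f+4$.

If $\Pi$ has no flat face, then neither stripe is flat, because the two patches overlap. Now $z-w$ has oscillation at most $C\sqrt d$ on $\Pi$, and $\hat w_{s-1,r}-\hat w_{s,r}=\alpha_s$. Hence $|\hat z_{s,r}-\hat z_{s-1,r}|\leqslant\alpha_s+C\sqrt d$. This last case occurs for at most a fraction $\theta_s$ of the indices $r$. Average over $r$ and apply the Cauchy–Schwarz inequality. □

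The next lemma shows that the two patterns cannot both occupy many stripes at low cost.

**Lemma 4.3.** *If $D\leqslant m$, then there are at most $400D$ flat stripes or at most $400D$ sloped stripes.*

**Proof.** Assume that both types occur. Consider the last stripe that is not costly, and let $s$ be the last stripe of the other type. Let $s'>s$ be the next stripe that is not costly. One of $s,s'$ is flat and the other is sloped. All stripes between them are costly, so the indices $s+1,\dots,s'$ are bad.

On the flat stripe, $z$ is constant. On the sloped stripe, $z-w$ has oscillation at most $\sqrt h$, by the Cauchy–Schwarz inequality. The mean absolute deviation of $Z$ from any constant is at least $h/4$. Summing lemma 4.2, we obtain
$$\frac{\tau h}4-1-\sqrt h\leqslant\frac2h\sum_r|\hat z_{s',r}-\hat z_{s,r}|\leqslant\sum_{k=s+1}^{s'}\alpha_k+C\sqrt{mD/h}.$$
The last term is at most $Ch^{3/4}$, and $\tau/4>0.11$. For large $h$, it follows that $\sum_{k=s+1}^{s'}\alpha_k\geqslant h/10$.

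By (11), each group contributes less than $1$ to this sum. Hence at least $h/20$ whole groups lie strictly between $s$ and $s'$. By (8), each has length at least $(s+1)/(2h)$. Counting costly stripes gives $(s+1)/40\leqslant10D$. At most $s+1$ stripes have the type of $s$, which proves the claim. □

**Proposition 4.4.** *If $\eta$ is sufficiently small and $\beta\geqslant\beta_0(\eta)$, then $\mathcal E_{\rm cell}(z)\geqslant0$ for every $z$.*

**Proof.** Let $n_0$ be the number of flat stripes. We consider two cases.

(a) $n_0\leqslant400D$. Flat faces occur only in the slabs of flat or costly stripes. Dropping the fidelity term and using lemma 4.1 and (12),
$$\mathcal E_{\rm cell}(z)\geqslant D/8-2h\kappa(n_0+10D)\geqslant(\tfrac18-C\eta)D.$$

(b) $n_0>400D$. Then $D\leqslant m$, and lemma 4.3 gives $m-n_0\leqslant410D$.

The fidelity on stripe $s$ is at least $4h\varepsilon(\bar z_s-\bar w_s)^2$, with an additional $\varepsilon V$ if the stripe is flat. For a good index $s$, each of the $2h$ outer faces between stripes $s-1$ and $s$ has $\Psi_f=(\bar z_s-\bar z_{s-1})^2-\kappa$ and does not contribute to $D$. Applying lemma 4.1 to the remaining faces,
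$$\mathcal E_{\rm cell}(z)\geqslant\frac D8-2hm\kappa+\varepsilon n_0V+2h\Big[\sum_{s\text{ good}}(\bar z_s-\bar z_{s-1})^2+2\varepsilon\sum_s(\bar z_s-\bar w_s)^2\Big].\tag{17}$$

The convex function
$$x\mapsto\sum_{s=1}^{m-1}\big(2\pi_s(x_s-x_{s-1})-\pi_s^2\big)+2\varepsilon\sum_s(x_s-\bar w_s)^2$$
has value $Q(\zeta)$ and gradient zero at $\zeta$, so it is at least $Q(\zeta)$ everywhere. Since $t^2\geqslant2\pi_st-\pi_s^2$, the bracket in (17) is at least $Q(\zeta)-2\sum_{s\text{ bad}}|\pi_s||\bar z_s-\bar z_{s-1}|$. By (12), (13) and lemma 4.2,
$$\mathcal E_{\rm cell}(z)\geqslant\frac D8-\eta(m-n_0)-\frac{16\eta}h\sum_{s\text{ bad}}s\,\theta_s\alpha_s-\frac{C\eta m}{h^{3/2}}\sum_{s\text{ bad}}\sqrt{D_{s-1}+D_s}.\tag{18}$$
There are at most $2(m-n_0)\leqslant820D$ bad indices, and $m\leqslant h^{5/4}$. By the Cauchy–Schwarz inequality, the last term subtracted in (18) is at most $C\eta D$.

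For the other sum, (8) and (11) give
$$\frac1h\sum_ss\,\theta_s\alpha_s\leqslant2\sum_\Gamma|\Gamma|\max_{s\in\Gamma}\theta_s.\tag{19}$$
The groups without a flat stripe have total length at most $m-n_0\leqslant410D$. Suppose instead that $\Gamma$ contains a flat stripe, that $s\in\Gamma$, and that patch $(s,r)$ has no flat face. Consecutive patches overlap, so some patch $(k,r)$ with $k\in\Gamma$ contains both kinds of faces. By (16), $D_{k,r}\geqslant\frac1{10}$. Counting such $r$ gives
$$\theta_s\leqslant\frac{20}h\sum_{k\in\Gamma}D_k.$$
As $|\Gamma|\leqslant h$, the right side of (19) is at most $CD$.

In both cases, $\mathcal E_{\rm cell}(z)\geqslant(\frac18-C\eta)D$. This is nonnegative for small $\eta$. □

We can now finish the proof of the main theorem.

**Proof of theorem 2.2.** Fix $\eta$ as in proposition 4.4. Only the lower bound for $\beta\geqslant\beta_0(\eta)$ remains. By (10), (15) and proposition 4.4, we have $\mathcal E\geqslant0$ and $\mathcal E(w)=\mathcal E(z^*)=0$. Hence $b+w$ and $b+z^*$ are global minimizers for the same input.

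At least $Lh$ whole groups lie between the first $h/2$ and the last $h/2$ stripes of a cell. By (11), the values of $\bar w$ on these two sets differ by at least $2\tau Lh$. By (13), throughout one of the two sets,
$$|\bar w_s-\zeta_s|\geqslant\tau Lh-\sqrt h\geqslant Lh/3.$$
That set contains a fraction $2^{-L-2}$ of the stripes. Using Jensen's inequality, $1\leqslant L\leqslant p$ and $h>\frac12(\eta\beta/L)^{1/3}$, we obtain
$$|w-z^*|_p\geqslant\frac{Lh}3\,2^{-(L+2)/p}\geqslant\frac{Lh}{24}\geqslant c\,\beta^{1/3}L^{2/3}.$$
Since $L\geqslant c\min(p,\log\beta)$, multiplication by $\delta$ gives (2). □

**Remark 2.** In the units of (1), the extremal inputs are striped textures with $\|u_0\|_\infty\leqslant C\sqrt{\lambda\beta}$. After adding a constant, they take values in $[0,1]$ whenever $\lambda\beta$ is small enough. Theorem 2.2 is a worst-case statement, and smooth inputs may have smaller jumps.

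## 5. Conclusion

The squared $\ell_2$-norm in the model of [3] restores nonexpansiveness and the comparison principle for global minimizers, up to an error independent of the input and the image size. On sufficiently large dyadic periodic grids, the largest jump has order $\sqrt\lambda\,\beta^{-1/6}$ in root mean square, with an unavoidable extra factor $(\log\beta)^{2/3}$ at individual pixels. On paths, the root-mean-square jump is $O(\sqrt{\lambda/\beta})$. The proofs use first-order differences and the ordering of grey values. They do not cover wavelet frames or penalties that couple colour channels.
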